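# The Exact Learning Threshold of Self-Aware Networks under Partial Information Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study social learning when agents transmit only their belief in one fixed hypothesis, while each agent uses its own full belief when combining opinions. Bordignon, Matta and Sayed, who introduced this self-aware strategy, gave one sufficient condition for learning and one for mislearning, and left the region between them open. We determine the outcome in every case, assuming only finite Kullback-Leibler divergences and positive initial beliefs. The threshold is a network average of discounted mixture divergences, and the distance from it is the exact exponential rate of the beliefs. We also describe the behavior at the threshold itself. As a consequence, a true hypothesis is learned if and only if some agent can distinguish it from some alternative, and explicitly large self-weights eliminate mislearning in every globally identifiable problem. Moderate self-awareness, however, can cause mislearning, and the outcome can switch arbitrarily many times as the self-weights grow.

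## I. Introduction

Social learning describes how a network of agents identifies a state of nature from private streams of data and from the opinions of neighbors. In non-Bayesian models, each agent alternates a local Bayesian update with an averaging of beliefs [1]–[4]. When complete belief vectors are averaged geometrically over a strongly connected graph, every false hypothesis that some agent can detect is rejected exponentially fast [2], [3].

Bordignon, Matta and Sayed [5], [6] asked what happens when agents discuss a single *hypothesis of interest*. A receiver keeps the reported probability and spreads the remaining mass evenly over the other hypotheses. If an agent also flattens its own belief in this way, the problem reduces to a binary test, and [6] finds the threshold between learning and mislearning. If the agent is *self-aware*, meaning that it leaves its own belief intact, this reduction fails. For that case, [6] obtains two sufficient conditions separated by a "gray area," and poses the closing of this gap as an open problem. The simulations in [5], [6] also suggest that large self-weights can prevent mislearning.

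Later work modified the strategy. Cirillo *et al.* [7] fill in the missing entries from the receiver's own belief. Kayaalp, Bordignon and Sayed [8] let the topic vary at random, and Rao and Vyavahare [9] combine random topics with a min-rule. To our knowledge, the conditions in [6] remain the best available for the self-aware strategy.

This work solves the open problem. We find the exact growth rate of the log-odds of the hypothesis of interest, and we classify the case in which this rate is zero. This gives necessary and sufficient conditions for learning, whether the hypothesis is true or false. Two assumptions of [6], bounded likelihood ratios and a condition on mixtures of likelihoods, turn out to be unnecessary. We then derive the best possible learning criterion based on the Kullback-Leibler (KL) divergences from the truth, prove that large self-weights prevent mislearning, and show that there is in general no single critical self-weight.

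*Notation:* We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the largest absolute entry of a vector or matrix, and $t_+=\max(t,0)$. We use $0^0=1$ and $\jmath=\sqrt{-1}$. Logarithms are natural, and "a.s." means almost surely.

## II. Background

### A. Inference Problem

There are $K\ge2$ agents and a set $\Theta$ of $H\geq 2$ hypotheses, of which $\theta_0$ is true. Agent $k$ has likelihoods $L_k(\cdot|\theta)$ and observes $\xi_{k,i}\sim L_k(\cdot|\theta_0)$ at time $i\ge1$. The profiles $(\xi_{1,i},\dots,\xi_{K,i})$ are i.i.d. over time, with arbitrary dependence across agents. Put
$$
d_k(\theta)=\mathbb E\log\frac{L_k(\xi_{k,1}|\theta_0)}{L_k(\xi_{k,1}|\theta)}.
$$

**Assumption 1 (Finite Divergences).** For every agent, the KL divergence between any two of its likelihoods is finite.

In particular, the likelihoods of an agent are mutually absolutely continuous. The problem is *globally identifiable* if, for each $\theta\ne\theta_0$, some agent has $d_k(\theta)>0$. We assume this only where stated.

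### B. Network Model

Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$. The matrix $A=[a_{\ell k}]$ is left-stochastic and primitive, so $a_{kk}<1$ for every $k$. Its Perron vector $v$ has positive entries and satisfies $Av=v$ and $\mathbf 1^\top v=1$. We write $d_{\sf ave}(\theta)=\sum_kv_kd_k(\theta)$.

### C. Beliefs

The belief $\mu_{k,i}$ of agent $k$ at time $i$ is a probability vector on $\Theta$.

**Assumption 2 (Positive Initial Beliefs).** The vectors $\mu_{k,0}$ are deterministic and have positive entries.

Assumptions 1 and 2 hold throughout the paper.

## III. Partial Information Sharing

### A. The Learning Strategy

Fix the transmitted hypothesis $\theta_{\sf TX}$, and let $\mathcal T=\Theta\setminus\{\theta_{\sf TX}\}$ and $n=H-1$. Give each agent a *self-awareness level* $s_k\in[0,a_{kk}]$. The beliefs evolve according to
$$
\psi_{k,i}(\theta)\propto\mu_{k,i-1}(\theta)L_k(\xi_{k,i}|\theta),\tag{1}
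$$
$$
\widehat\psi_{k,i}(\theta)=\begin{cases}\psi_{k,i}(\theta_{\sf TX}),&\theta=\theta_{\sf TX},\\ (1-\psi_{k,i}(\theta_{\sf TX}))/n,&\theta\in\mathcal T,\end{cases}\tag{2}
$$
$$
\mu_{k,i}(\theta)\propto\psi_{k,i}(\theta)^{s_k}\,\widehat\psi_{k,i}(\theta)^{a_{kk}-s_k}\prod_{\ell\ne k}\widehat\psi_{\ell,i}(\theta)^{a_{\ell k}}.\tag{3}
$$
The *self-aware strategy* of [6] is the case $s_k=a_{kk}>0$ for all $k$. The strategy without self-awareness is the case $s_k=0$ for all $k$. Rule (3) also covers networks that contain both kinds of agents.

**Definition 1 (Truth Learning [6]).** Agent $k$ learns the truth if $\mu_{k,i}(\theta_{\sf TX})$ converges a.s. to $1$ when $\theta_{\sf TX}=\theta_0$, and to $0$ when $\theta_{\sf TX}\neq\theta_0$. All other outcomes count as mislearning.

### B. Known Conditions

Let $L_k(\cdot|\bar\theta_{\sf TX})=\frac1n\sum_{\tau\in\mathcal T}L_k(\cdot|\tau)$, and define $d_k(\bar\theta_{\sf TX})$ and $d_{\sf ave}(\bar\theta_{\sf TX})$ accordingly. Without self-awareness, the outcome is decided by the sign of $d_{\sf ave}(\theta_{\sf TX})-d_{\sf ave}(\bar\theta_{\sf TX})$, provided it is nonzero [6, Thms. 1 and 3].

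For the self-aware strategy with $\theta_{\sf TX}=\theta_0$, learning is known when the true likelihood of some informative agent lies outside the convex hull of its distinguishable likelihoods [6, Thm. 2]. No rate is given.

For $\theta_{\sf TX}\ne\theta_0$, [6, Thm. 4] proves learning if
$$
d_{\sf ave}(\theta_{\sf TX})>\frac1n\sum_{\tau\in\mathcal T}d_{\sf ave}(\tau).\tag{4}
$$
If the log-likelihood ratios within $\mathcal T$ are bounded by $B$, it proves mislearning when
$$
d_{\sf ave}(\theta_{\sf TX})<\sum_kv_k\left[(1-a_{kk})d_k(\bar\theta_{\sf TX})-a_{kk}B\right].\tag{5}
$$
Condition (5) is the one established by the proof in [6], and it is slightly more general than the one in the theorem's statement. The gray area is the set where both (4) and (5) fail.

## IV. Performance Analysis

The results are expressed through the following quantity.

**Definition 2 (Discounted Mixture Divergence).** For $0\le s<1$,
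$$
\Gamma_k(s)=-(1-s)\,\mathbb E\log\left[\frac1n\sum_{\tau\in\mathcal T}\ \prod_{j=0}^\infty\left(\frac{L_k(\xi_{k,j+1}|\tau)}{L_k(\xi_{k,j+1}|\theta_0)}\right)^{s^j}\right].\tag{6}
$$

At $s=0$ this is $d_k(\bar\theta_{\sf TX})$. For $s>0$, the non-transmitted hypotheses are mixed after each has been evaluated on a geometrically discounted record of observations. Discounted records of this type describe the ratios of non-transmitted beliefs in [6], and the steady state of adaptive social learning in [10].

Let $\Gamma_k^{(J)}(s)$ be (6) with the product restricted to $j<J$. Also set $d_k^{\max}=\max_{\tau\in\mathcal T}d_k(\tau)$ and
$$
\overline\Gamma_k(s)=-(1-s)\log\left[\frac1n\sum_{\tau\in\mathcal T}e^{-d_k(\tau)/(1-s)}\right].
$$

**Proposition 1 (Properties of the Divergence).** The quantity $\Gamma_k(s)$ is finite and has the following properties.

1. It satisfies
$$0\le(1-s)d_k(\bar\theta_{\sf TX})\le\Gamma_k(s)\le\overline\Gamma_k(s)\le\frac1n\sum_{\tau\in\mathcal T}d_k(\tau).$$
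The last inequality is strict unless $d_k$ is constant on $\mathcal T$.
2. If $\theta_{\sf TX}\ne\theta_0$, then $\overline\Gamma_k(s)\le(1-s)\log n$.
3. If $s>0$, then $\Gamma_k(s)>0$ if and only if $d_k^{\max}>0$.
4. For every $J\geq0$, we have $0\le\Gamma_k(s)-\Gamma_k^{(J)}(s)\le s^Jd_k^{\max}$.

*Proof:* See Appendix A. ∎

Part 4 allows $\Gamma_k(s)$ to be evaluated to any prescribed accuracy. For finite signal spaces, $\Gamma_k^{(J)}(s)$ is a finite sum.

### A. The Convergence Regimes

Define the log-odds against the transmitted hypothesis and the number $\Lambda$ by
$$
z_{k,i}=\log\frac{1-\mu_{k,i}(\theta_{\sf TX})}{\mu_{k,i}(\theta_{\sf TX})},\qquad
\Lambda=d_{\sf ave}(\theta_{\sf TX})-\sum_{k=1}^Kv_k\Gamma_k(s_k).
$$

**Theorem 1 (Exact Rate).** For every choice of $\theta_{\sf TX}$ and every agent $k$,
$$
\frac{z_{k,i}}{i}\longrightarrow\Lambda\quad\text{a.s.}
$$
Moreover, there is a constant $C$ such that $|\mathbb Ez_{k,i}-i\Lambda|\le C$ for all $k$ and $i$. If, in addition, all log-likelihood ratios are bounded in absolute value by $B>0$, then for all $i\geq1$ and $t>0$,
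$$
\mathbb P\left(|z_{k,i}-i\Lambda|\ge C+t\right)\le2e^{-t^2/(2iB^2)}.\tag{7}
$$

*Proof:* See Appendix B. ∎

Thus $\mu_{k,i}(\theta_{\sf TX})$ tends to $0$ when $\Lambda>0$ and to $1$ when $\Lambda<0$, in both cases at exponential rate $|\Lambda|$. The rate does not depend on the initial beliefs or on the dependence between agents.

To treat $\Lambda=0$, call the problem *degenerate* if both of the following hold:

- **(D1)** For each agent with $s_k>0$, the likelihoods $L_k(\cdot|\tau)$, $\tau\in\mathcal T$, all coincide.
- **(D2)** $\displaystyle\sum_kv_k\log\frac{L_k(\xi_{k,1}|\bar\theta_{\sf TX})}{L_k(\xi_{k,1}|\theta_{\sf TX})}=0$ a.s.

**Theorem 2 (Behavior at the Threshold).** Suppose that $\Lambda=0$, and let $k$ be any agent.

1. If the problem is not degenerate, then a.s.
$$\liminf_{i\to\infty}\mu_{k,i}(\theta_{\sf TX})=0,\qquad\limsup_{i\to\infty}\mu_{k,i}(\theta_{\sf TX})=1.$$
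2. If the problem is degenerate, then $\sup_i\mathbb E|z_{k,i}|<\infty$.

In both cases, $\mu_{k,i}(\theta_{\sf TX})$ a.s. converges neither to $0$ nor to $1$.

*Proof:* See Appendix C. ∎

With $s_k=0$ for all $k$, this also settles the equality case excluded from [6, Thm. 3].

### B. Truth Learning when $\theta_{\sf TX}=\theta_0$

**Theorem 3 (Truth Sharing: Necessary and Sufficient Condition).** Consider the self-aware strategy with $\theta_{\sf TX}=\theta_0$. The agents learn the truth if and only if $d_\ell(\theta)>0$ for at least one agent $\ell$ and one hypothesis $\theta$. In that case, for every $k$,
$$
\frac1i\log\left(1-\mu_{k,i}(\theta_0)\right)\longrightarrow-\sum_\ell v_\ell\Gamma_\ell(a_{\ell\ell})<0\quad\text{a.s.}
$$

*Proof:* Here $\Lambda=-\sum_\ell v_\ell\Gamma_\ell(a_{\ell\ell})$. By Proposition 1, this is negative under the stated condition and zero otherwise. Apply Theorems 1 and 2. ∎

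The convex-hull assumption of [6] is therefore unnecessary. That assumption is stronger than the one used without self-awareness, but the actual requirement is weaker. For example, let all agents have Bernoulli likelihoods with parameters $1/2$, $1/4$ and $3/4$, the first being true and transmitted. The true likelihood is the average of the other two. Without self-awareness $\Lambda=0$ and learning fails, whereas self-aware agents learn exponentially fast.

### C. Truth Learning/Mislearning when $\theta_{\sf TX}\ne\theta_0$

The next result closes the gray area.

**Theorem 4 (Exact Learning Threshold).** Consider the self-aware strategy with $\theta_{\sf TX}\ne\theta_0$. The agents learn the truth if and only if
$$
d_{\sf ave}(\theta_{\sf TX})>\sum_{k=1}^Kv_k\Gamma_k(a_{kk}).\tag{8}
$$
Under the strict reverse inequality, $\mu_{k,i}(\theta_{\sf TX})\to1$ a.s. for every $k$. In particular, learning occurs if
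$$
d_{\sf ave}(\theta_{\sf TX})>\sum_kv_k\overline\Gamma_k(a_{kk}),\tag{9}
$$
and the belief in the false hypothesis tends to $1$ if
$$
d_{\sf ave}(\theta_{\sf TX})<\sum_kv_k(1-a_{kk})d_k(\bar\theta_{\sf TX}).\tag{10}
$$

*Proof:* Combine Theorems 1 and 2 with part 1 of Proposition 1. ∎

The explicit conditions (9) and (10) already improve on both earlier ones. Since $\theta_0\in\mathcal T$, the right side of (9) is strictly smaller than that of (4) unless both vanish. Condition (10) removes the term involving $B$ from (5), and it applies to unbounded likelihood ratios, such as Gaussian ones.

Condition (9) uses only the divergences $d_k(\theta)$, and its right side cannot be lowered on the basis of those numbers.

**Theorem 5 (Optimality of the Divergence Criterion).** Fix $A$ with positive diagonal, $\theta_{\sf TX}\ne\theta_0$, and numbers $d_k(\theta)\ge0$ with $d_k(\theta_0)=0$. Suppose that
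$$d_{\sf ave}(\theta_{\sf TX})<\sum_kv_k\overline\Gamma_k(a_{kk}).$$
Then there is a model with binary signals and exactly these divergences in which, under the self-aware strategy, $\mu_{k,i}(\theta_{\sf TX})\to1$ a.s. for every $k$.

*Proof:* See Appendix D. ∎

### D. The Role of the Self-Weights

Let $A_0$ be irreducible and left-stochastic with zero diagonal, and consider
$$
A_\lambda=\lambda I+(1-\lambda)A_0,\qquad0<\lambda<1.
$$
The Perron vector of $A_\lambda$ does not depend on $\lambda$. The simulations in [5], [6] use families of this form.

**Corollary 1 (Large Self-Weights Prevent Mislearning).** Suppose that the problem is globally identifiable and
$$
(1-\lambda)\log(H-1)<\min_{\theta\ne\theta_0}d_{\sf ave}(\theta).\tag{11}
$$
Then the self-aware strategy with matrix $A_\lambda$ learns the truth for every choice of $\theta_{\sf TX}$. For $\theta_{\sf TX}\ne\theta_0$,
$$
d_{\sf ave}(\theta_{\sf TX})-(1-\lambda)\log(H-1)\le\Lambda\le d_{\sf ave}(\theta_{\sf TX}).
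$$

*Proof:* The bounds on $\Lambda$ follow from parts 1 and 2 of Proposition 1. Apply Theorems 3 and 4. ∎

The constant $\log(H-1)$ in (11) is optimal. To see this, let $d_k(\tau)\to\infty$ for $\tau\in\mathcal T\setminus\{\theta_0\}$ in Theorem 5. Global identifiability is also necessary, because $d_{\sf ave}(\theta_{\sf TX})=0$ forces $\Lambda\le0$. As $\lambda\to1$, the rate of rejection of a false hypothesis approaches $d_{\sf ave}(\theta_{\sf TX})$, which is the rate under full sharing [2], [3]. This is an asymptotic statement: the constant $C$ in Theorem 1 depends on $\lambda$.

It is useful to compare Corollary 1 with the memory-aware rule of [7]. Under global identifiability and a convex-hull condition, that rule rejects every false $\theta_{\sf TX}$ and supports a consistent threshold test. However, its belief in a true $\theta_{\sf TX}$ tends to $1$ only if some agent can identify the truth alone. Corollary 1 gives full confidence in both cases, with no such agent and no convex-hull condition.

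## V. Examples

Corollary 1 might suggest that more self-awareness is always better. The following analytical examples show that this is false.

### A. Continuous Observations

Suppose that $L_k(\cdot|\theta)$ is Gaussian with mean $m_\theta$ and unit variance, where $m_{\theta_0}=0$. The sum $\sum_js^j\xi_{k,j+1}$ is centered Gaussian with variance $1/(1-s^2)$. With $G$ standard Gaussian, (6) becomes the one-dimensional integral
$$
\Gamma_k(s)=-(1-s)\,\mathbb E\log\left[\frac1n\sum_{\tau\in\mathcal T}\exp\left(\frac{m_\tau G}{\sqrt{1-s^2}}-\frac{m_\tau^2}{2(1-s)}\right)\right].\tag{12}
$$

**Proposition 2 (Self-Awareness Can Cause Mislearning).** Let $H=3$. At every agent, let the true mean be $0$, the transmitted mean be $1/(4\sqrt3)$, and the third mean be $1/4$. On any family $A_\lambda$, the strategy without self-awareness learns for every $\lambda$. The self-aware strategy learns for $\lambda\le1/4$ and for $\lambda\ge0.99$, but for $\lambda=3/4$ it satisfies $\mu_{k,i}(\theta_{\sf TX})\to1$ a.s.

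*Proof:* See Appendix E. ∎

### B. Discrete Observations

When $H$ is allowed to be large, there is no bound on the number of such changes.

**Theorem 6 (Arbitrarily Many Transitions).** For every $M\geq1$, there are a globally identifiable problem with three agents and binary signals, a false hypothesis $\theta_{\sf TX}$, a family $A_\lambda$, and values $0<\lambda_1<\dots<\lambda_{2M}<1$ with the following property. Under the self-aware strategy with matrix $A_{\lambda_q}$, every agent satisfies, a.s.,
$$
\mu_{k,i}(\theta_{\sf TX})\longrightarrow\begin{cases}1,&q\text{ odd},\\0,&q\text{ even}.\end{cases}
$$

*Proof:* See Appendix F. ∎

## VI. Concluding Remarks

The long-run effect of self-awareness is to replace each mixture divergence $d_k(\bar\theta_{\sf TX})$ by its discounted version $\Gamma_k(a_{kk})$. This replacement determines the outcome and the rate for true and false hypotheses alike. For a false hypothesis, the new threshold vanishes as the self-weights approach one, but it need not decrease monotonically.

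Two questions remain. The construction in Theorem 6 lets $H$ depend on $M$, and we do not know how many transitions are possible for fixed $H$. Also, (7) bounds the probability of a deviation but does not identify its exact exponent.

## Appendix A: Proof of Proposition 1

All the proofs use the function
$$
F(u)=\log\Big(\frac1n\sum_{\tau\in\mathcal T}e^{u(\tau)}\Big),\qquad u\in\mathbb R^{\mathcal T},
$$
and two of its standard properties.

- **(F1)** $F$ is nondecreasing in each coordinate, $F(0)=0$, and $F(u+c\mathbf 1)=F(u)+c$. Hence $|F(u)-F(u')|\le\|u-u'\|$.
- **(F2)** $F(u')\ge F(u)+\nabla F(u)^\top(u'-u)$, with equality only if $u'-u\in\mathbb R\mathbf 1$. Indeed, the second derivative of $F$ in a direction $w$ is the variance of $w$ under a strictly positive probability vector.

Define $x_{k,i}\in\mathbb R^{\mathcal T}$ by
$$x_{k,i}(\tau)=\log\frac{L_k(\xi_{k,i}|\tau)}{L_k(\xi_{k,i}|\theta_0)},$$
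and write $d_k=(d_k(\tau))_{\tau\in\mathcal T}$. Assumption 1 gives $\mathbb Ee^{x_{k,i}(\tau)}=1$ and $\mathbb Ex_{k,i}=-d_k$, so $x_{k,i}$ is integrable. The series $X=\sum_{j\ge0}s^jx_{k,j+1}$ therefore converges absolutely a.s. and in $L^1$. By (F1), $\Gamma_k(s)=-(1-s)\mathbb EF(X)$ is finite.

Split $X=X'+X''$, where $X'$ contains the terms with $j<J$. The two parts are independent. For $0\le t\le1$, Jensen's inequality gives $\mathbb Ee^{tx_{k,i}(\tau)}\le1$. By independence and Fatou's lemma, $\mathbb Ee^{X''(\tau)}\le1$. Conditioning on $X'$ and using concavity of the logarithm,
$$
\mathbb EF(X)\le\mathbb EF(X').\tag{13}
$$
Using instead the convexity of $F$, and then (F1),
$$
\mathbb EF(X)\ge\mathbb EF\Big(X'-\frac{s^J}{1-s}d_k\Big)\ge\mathbb EF(X')-\frac{s^J}{1-s}d_k^{\max}.\tag{14}
$$
These inequalities prove part 4.

Taking $J=1$ in (13) gives $\Gamma_k(s)\ge(1-s)d_k(\bar\theta_{\sf TX})\geq0$. Taking $J=0$ in the first inequality of (14) gives $\Gamma_k(s)\le\overline\Gamma_k(s)$. The last inequality of part 1 and its equality case follow from strict convexity of the exponential.

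For part 2, keep only the term $\tau=\theta_0$ in the sum defining $\overline\Gamma_k(s)$.

For part 3, if $d_k^{\max}=0$, then $X=0$ and $\Gamma_k(s)=0$. If $d_k(\tau^\star)>0$ for some $\tau^\star\in\mathcal T$, then $e^{x_{k,1}(\tau^\star)}$ is nonconstant with mean one. For $0<s<1$, strict concavity gives $\mathbb Ee^{sx_{k,1}(\tau^\star)}<1$, and so $\mathbb Ee^{X(\tau^\star)}<1$. Consequently,
$$\mathbb EF(X)\le\log\Big(\frac1n\sum_\tau\mathbb Ee^{X(\tau)}\Big)<0.\qquad∎$$

## Appendix B: Proof of Theorem 1

Extend the i.i.d. signal profiles to all times $i\in\mathbb Z$. Let $r_i$ be the $K\times n$ matrix whose row $k$ has entries
$$
r_{k,i}(\tau)=\log\frac{L_k(\xi_{k,i}|\tau)}{L_k(\xi_{k,i}|\theta_{\sf TX})},\qquad\tau\in\mathcal T.
$$
With $D=\operatorname{diag}(s_1,\dots,s_K)$, define the stationary, integrable process
$$
S_i=\sum_{j\ge0}D^jr_{i-j},\qquad\text{so that}\qquad S_i=DS_{i-1}+r_i.
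$$
For a matrix $u$ with rows $u_k$, put
$$
f(u)=\sum_kv_k(1-s_k)F(u_k),\qquad W_i=\sum_{j=1}^if(S_j).
$$
The vector $r_{k,i}-x_{k,i}$ is a multiple of $\mathbf 1$, with a coefficient of mean $d_k(\theta_{\sf TX})$. By (F1), $(1-s_k)\mathbb EF(S_{k,i})=d_k(\theta_{\sf TX})-\Gamma_k(s_k)$. Hence
$$
\mathbb Ef(S_i)=\Lambda.\tag{15}
$$

The next lemma solves the belief recursion. It starts from the observation in [6] that the log-ratios within $\mathcal T$ obey a local autoregression. The remaining coordinate of each belief then obeys a linear network recursion driven by these autoregressions.

**Lemma 1 (Decomposition of the Log-Odds).** For every $k$ and $i\geq1$,
$$
z_{k,i}=W_i+R_{k,i}+e_{k,i},
$$
where $R_{k,i}$ is a fixed integrable function of $(r_i,r_{i-1},\dots)$, and $\mathbb E\sup_i|e_{k,i}|<\infty$.

*Proof:* For $\tau\in\mathcal T$, let
$$
y_{k,i}(\tau)=\log\frac{\mu_{k,i}(\tau)}{\mu_{k,i}(\theta_{\sf TX})},\qquad Y_{k,i}(\tau)=\log\frac{\psi_{k,i}(\tau)}{\psi_{k,i}(\theta_{\sf TX})}.
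$$
Then $z_{k,i}=\log n+F(y_{k,i})$. By (2), the corresponding log-ratio of $\widehat\psi_{k,i}$ equals $F(Y_{k,i})$ for every $\tau$. Thus (1) and (3) become
$$
Y_{k,i}=y_{k,i-1}+r_{k,i},\qquad
y_{k,i}=s_kY_{k,i}+\Big[\sum_\ell a_{\ell k}F(Y_{\ell,i})-s_kF(Y_{k,i})\Big]\mathbf 1.\tag{16}
$$
Define $\widetilde S_1=Y_1$ and $\widetilde S_{i+1}=D\widetilde S_i+r_{i+1}$. Let $\widetilde g_i,g_i\in\mathbb R^K$ have entries $F(\widetilde S_{k,i})$ and $F(S_{k,i})$, respectively. Finally, set
$$
c_0=0,\qquad c_i=A^\top c_{i-1}+(A^\top-D)\widetilde g_i.
$$
We claim that
$$
Y_{k,i}=\widetilde S_{k,i}+c_{k,i-1}\mathbf 1,\qquad y_{k,i}=s_k\widetilde S_{k,i}+c_{k,i}\mathbf 1.\tag{17}
$$
The first identity holds at $i=1$. If it holds at time $i$, then $F(Y_{k,i})=\widetilde g_{k,i}+c_{k,i-1}$ by (F1). On substituting into (16), the two terms $s_kc_{k,i-1}$ cancel, and the second identity follows. Adding $r_{k,i+1}$ gives the first identity at time $i+1$. This proves (17).

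Put $Z_m=((A^\top)^m-\mathbf 1v^\top)(A^\top-D)$. By primitivity, $\|Z_m\|=O(\beta^m)$ for some $\beta\in(0,1)$. Since $v^\top(A^\top-D)=v^\top(I-D)$, unrolling the recursion for $c_i$ gives
$$
z_{k,i}=\log n+F(s_k\widetilde S_{k,i})+\sum_{j=1}^if(\widetilde S_j)+\sum_{m=0}^{i-1}[Z_m\widetilde g_{i-m}]_k.\tag{18}
$$
Define
$$
R_{k,i}=\log n+F(s_kS_{k,i})+\sum_{m=0}^\infty[Z_mg_{i-m}]_k,
$$
which is integrable. We have $\widetilde S_j-S_j=D^{j-1}(Y_1-S_1)$ and $\max_ks_k<1$. By (F1), removing the tildes in (18) changes its value by at most a constant times $\|Y_1-S_1\|$, uniformly in $i$. Extending the last sum to infinity changes it by at most a constant times $\sum_{j\ge0}\beta^j\|g_{-j}\|$. Both bounds are integrable. ∎

*Proof of Theorem 1:* The sequence $f(S_i)$ is stationary and ergodic, because it is a fixed function of the shifted i.i.d. signals. By (15) and Birkhoff's theorem, $W_i/i\to\Lambda$ a.s. The variables $R_{k,i}$ are identically distributed and integrable, so $R_{k,i}/i\to0$ a.s. by the Borel-Cantelli lemma. Lemma 1 now gives the limit, and taking expectations in Lemma 1 gives the constant $C$.

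For (7), the coefficients $s_k$, $a_{kk}-s_k$ and $a_{\ell k}$ ($\ell\ne k$) in (16) are nonnegative and sum to one. By (F1), the map $Y_i\mapsto y_i$ is therefore $1$-Lipschitz. Changing one signal profile changes one matrix $r_j$ by at most $2B$, and hence changes $z_{k,i}$ by at most $2B$.

McDiarmid's inequality [11] states that a function of $i$ independent variables, which changes by at most $b$ when one variable is changed, deviates from its mean by $t$ or more with probability at most $2e^{-2t^2/(ib^2)}$. Taking $b=2B$ proves (7). ∎

## Appendix C: Proof of Theorem 2

The link between bounded or tight stationary sums and telescoping increments is classical; see [12], [13] and, for Markov random walks, [14]. We also use characteristic-function operators as in [15], and test a telescoping identity at fixed points in the spirit of Livšic [16]. We prove the forms needed here. The identification of the degenerate case comes from the convexity of $F$.

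**Lemma 2 (A One-Sided Bound Implies Tightness).** Suppose that $\Lambda=0$. If, for some $k$, the sequence $z_{k,i}$ is bounded above with positive probability, or bounded below with positive probability, then the family $\{W_m\}$ is tight.

*Proof:* We treat an upper bound. The other case follows by changing all signs. Let
$$
V_m=\sup_{i>m}\,(W_i-W_m+R_{k,i}).
$$
This sequence is stationary, and $V_0=f(S_1)+\max(R_{k,1},V_1)$. The event $\{V_0<\infty\}$ is therefore shift-invariant. It has positive probability by Lemma 1, so it has probability one by ergodicity. Moreover,
$$\Delta:=V_0-V_1\ge f(S_1).$$

Let $\chi_N$ denote truncation to $[-N,N]$. The variables $\chi_N(V_0)-\chi_N(V_1)$ have mean zero, converge to $\Delta$, and are at least $\min(\Delta,0)\ge-|f(S_1)|$. Fatou's lemma gives $\mathbb E\Delta\le0=\mathbb Ef(S_1)$, so $\Delta=f(S_1)$ a.s. By stationarity, $W_m=V_0-V_m$ for every $m$. Since $V_m$ has the law of $V_0$, this family is tight. ∎

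**Lemma 3 (Fixed-Point Identity).** If $\{W_m\}$ is tight, then $f((I-D)^{-1}r_1)=0$ a.s.

*Proof:* Fix $\rho$ in the support of the law of $r_1$. Put $u^\star=(I-D)^{-1}\rho$, so that $Du^\star+\rho=u^\star$. It suffices to show that $f(u^\star)=0$.

First, $u^\star$ belongs to the support of the law of $S_0$. Indeed,
$$
S_0-u^\star=\sum_{j<N}D^j(r_{-j}-\rho)+D^N(S_{-N}-u^\star).
$$
The two terms are independent. For any $\epsilon>0$ and large $N$, each has norm below $\epsilon$ with positive probability.

Let $W_m(u)$ be the sum $W_m$ computed by running $S_j=DS_{j-1}+r_j$ from the deterministic initial value $u$. By (F1),
$$
|W_m(u)-W_m(u')|\le\sum_kv_k(1-s_k)\sum_{j\ge1}s_k^j\,\|u-u'\|\le\|u-u'\|.\tag{19}
$$
Since $W_m=W_m(S_0)$, the family $\{W_m(u^\star)\}$ is also tight. Hence there is $t_0>0$ such that $\operatorname{Re}\mathbb Ee^{\jmath tW_m(u^\star)}\ge1/2$ for all $m$ and all $|t|\le t_0$.

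Fix such a $t$. On bounded continuous functions define
$$
(Q\phi)(u)=\mathbb E\left[e^{\jmath tf(Du+r_1)}\phi(Du+r_1)\right],
$$
so that $(Q^m1)(u)=\mathbb Ee^{\jmath tW_m(u)}$. The averages $\phi_N=\frac1N\sum_{m=1}^NQ^m1$ are bounded by one, are $|t|$-Lipschitz by (19), and satisfy $|Q\phi_N-\phi_N|\le2/N$. By the Arzelà-Ascoli theorem, a subsequence converges locally uniformly to a bounded continuous function $\phi$. Dominated convergence gives $Q\phi=\phi$, and $\operatorname{Re}\phi(u^\star)\ge1/2$.

The identity $Q\phi=\phi$ says that $\phi(S_0)$ is the conditional expectation of $e^{\jmath tf(S_1)}\phi(S_1)$ given $S_0$. By stationarity,
$$
\mathbb E\left|e^{\jmath tf(S_1)}\phi(S_1)-\phi(S_0)\right|^2=\mathbb E|\phi(S_1)|^2-\mathbb E|\phi(S_0)|^2=0.
$$
Since $S_0$ and $r_1$ are independent, continuity gives
$$e^{\jmath tf(Du+r)}\phi(Du+r)=\phi(u)$$
for every $(u,r)$ in the product of their supports. At $(u^\star,\rho)$ this yields $e^{\jmath tf(u^\star)}=1$. As this holds for all $|t|\le t_0$, we have $f(u^\star)=0$. ∎

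*Proof of Theorem 2:* Suppose that the conclusion of part 1 fails for some agent. Its log-odds are then bounded on one side with positive probability. By Lemmas 2 and 3,
$$
\sum_kv_k(1-s_k)F\Big(\frac{r_{k,1}}{1-s_k}\Big)=0\quad\text{a.s.}\tag{20}
$$
For each $k$, the vector $S_{k,0}$ is the average of the vectors $r_{k,-j}/(1-s_k)$ with weights $(1-s_k)s_k^j$. Summing (F2) at $u=S_{k,0}$ with these weights gives
$$
F(S_{k,0})\le\sum_{j\ge0}(1-s_k)s_k^j\,F\Big(\frac{r_{k,-j}}{1-s_k}\Big).\tag{21}
$$
Multiply by $v_k(1-s_k)$, sum over $k$, and take expectations. The left side gives $\Lambda=0$, and the right side gives $0$ by (20). So (21) is a.s. an equality for every $k$.

If $s_k>0$, the equality case of (F2) gives $r_{k,0}-r_{k,-1}\in\mathbb R\mathbf 1$ a.s. Thus, for $\tau,\tau'\in\mathcal T$, the ratio $L_k(\xi_{k,0}|\tau)/L_k(\xi_{k,0}|\tau')$ equals an independent copy of itself, and is therefore a.s. constant. Both likelihoods integrate to one and are equivalent to the true law, so the constant is one. This is (D1).

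Under (D1), each agent has either $s_k=0$ or $r_{k,1}\in\mathbb R\mathbf 1$. In both cases $(1-s_k)F(r_{k,1}/(1-s_k))=F(r_{k,1})$. Hence (20) reads $\sum_kv_kF(r_{k,1})=0$, which is (D2). The problem is degenerate, and part 1 follows.

Now assume (D1) and (D2). By (D1), $g_{k,i}=s_kg_{k,i-1}+F(r_{k,i})$ for every $k$, that is,
$$(1-s_k)g_{k,i}=F(r_{k,i})+s_k(g_{k,i-1}-g_{k,i}).$$
By (D2), it follows that $W_i=\sum_kv_ks_k(g_{k,0}-g_{k,i})$. Lemma 1 then gives $\sup_i\mathbb E|z_{k,i}|<\infty$. By Fatou's lemma, $\liminf_i|z_{k,i}|<\infty$ a.s., so the belief tends neither to $0$ nor to $1$. ∎

## Appendix D: Proof of Theorem 5

Fix $\eta\in(0,1)$. As $p$ increases from $\eta$ to $1$, the divergence $D_{\rm KL}(\mathrm{Bernoulli}(\eta)\,\|\,\mathrm{Bernoulli}(p))$ increases continuously from $0$ to $\infty$. Choose $p_{k,\theta}\in[\eta,1)$ so that it equals $d_k(\theta)$, and set $L_k(1|\theta)=p_{k,\theta}$. Then $p_{k,\theta_0}=\eta$, and Assumption 1 holds.

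The variable $x_{k,1}(\tau)+d_k(\tau)$ has mean zero, takes at most two values, and is nonnegative when $\xi_{k,1}=1$. Therefore
$$
\mathbb E|x_{k,1}(\tau)+d_k(\tau)|=2\eta\Big(\log\frac{p_{k,\tau}}\eta+d_k(\tau)\Big)\le2\eta\Big(\log\frac1\eta+d_k(\tau)\Big).
$$
Since $\overline\Gamma_k(s)=-(1-s)F(-d_k/(1-s))$, property (F1) gives
$$|\Gamma_k(s)-\overline\Gamma_k(s)|\le\mathbb E\|x_{k,1}+d_k\|\longrightarrow0\quad\text{as }\eta\to0.$$
Thus $\Lambda<0$ for small $\eta$, and Theorem 1 applies. ∎

## Appendix E: Proof of Proposition 2

Put $m=1/4$. All agents have the same function $\Gamma$, and $d_{\sf ave}(\theta_{\sf TX})=m^2/6=1/96$. Let
$$X=\frac{mG}{\sqrt{1-s^2}}-\frac{m^2}{2(1-s)},\qquad\mathbb EX^2=\frac{m^2}{1-s^2}+\frac{m^4}{4(1-s)^2}.$$
Since $\log\frac{1+e^X}2=\frac X2+\log\cosh\frac X2$, formula (12) gives
$$
\Gamma(s)=\frac{m^2}4-(1-s)\,\mathbb E\log\cosh\frac X2.
$$
Integrating $t-t^3/3\le\tanh t\le t$ over $t\ge0$ shows that
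$$\frac{X^2}8-\frac{X^4}{192}\le\log\cosh\frac X2\le\frac{X^2}8.$$

For $0\le s\le1/4$, we have $\mathbb EX^2\le2m^2$. Since $X$ is Gaussian, $\mathbb EX^4\le3(\mathbb EX^2)^2\le12m^4$. Hence
$$
\frac{\Gamma(s)}{m^2}\le\frac14-\frac1{8(1+s)}+\frac{m^2}{16}\le\frac3{20}+\frac1{256}<\frac16.
$$
This includes $s=0$, the strategy without self-awareness. For $s=3/4$,
$$
\frac{\Gamma(s)}{m^2}\ge\frac14-\frac1{8(1+s)}-\frac{m^2}{32(1-s)}=\frac5{28}-\frac1{128}>\frac16.
$$
For $s\ge0.99$, Proposition 1 gives $\Gamma(s)\le0.01\log2<1/96$. Theorem 1 gives the stated outcome in each case. ∎

## Appendix F: Proof of Theorem 6

We first find a function that crosses a straight line many times. One agent then realizes the function, a second supplies the slope of the line, and a third supplies its intercept.

*Step 1: An oscillating function.* For $0<u\le1$, let $P(u)=u\sum_{j\ge0}(1-ju)_+$. If $m\geq1$ is an integer and $1/(m+1)\le u\le1/m$, direct summation gives
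$$
P(u)-\frac{1+u}2=\frac12(1-mu)\big((m+1)u-1\big).
$$
This vanishes at $u=1/m$ and equals $1/(2(2m+1)^2)$ at $u=2/(2m+1)$. Set
$$u_q=\frac2{q+1},\qquad b=\frac12+\frac1{4(2M+1)^2}.$$
Then $(-1)^q\big(P(u_q)-u_q/2-b\big)>0$ for $q=1,\dots,2M$.

For $0<\eta<1$, define
$$
\lambda_q=1-\eta u_q,\qquad h(s)=(1-s)\sum_{j\ge0}(s^j-1+\eta)_+.
$$
As $\eta\to0$, we have $(\lambda_q^j-1+\eta)/\eta\to1-ju_q$. Only the indices $j\le\log(1-\eta)/\log\lambda_q$ contribute to $h(\lambda_q)$, and this bound tends to $1/u_q$. Hence $h(\lambda_q)/\eta^2\to P(u_q)$. We can therefore fix $\eta$ and $\epsilon>0$ such that
$$
(-1)^q\Big[h(\lambda_q)-\frac\eta2(1-\lambda_q)-b\eta^2\Big]>3\epsilon,\qquad q=1,\dots,2M.\tag{22}
$$

*Step 2: The first agent.* For an integer $n\ge2$, put
$$
N=\frac{\log n}{1-\eta},\qquad\kappa=\frac{e^N-1}n,\qquad\varphi(y)=\log\Big(1+\frac{e^y-1}n\Big).
$$
For $t\ge0$, we have $0\le\varphi(Nt)/N\le t$. As $n\to\infty$, we also have $\varphi(Nt)/N\to(t-1+\eta)_+$ and $\kappa/N\to\infty$. By dominated convergence, we can fix $n$ so that $\kappa/N>b\eta^2$ and
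$$
\Big|\frac{1-\lambda_q}N\sum_{j\ge0}\varphi(N\lambda_q^j)-h(\lambda_q)\Big|<\epsilon\quad\text{for all }q.\tag{23}
$$

Take $H=n+1$, and choose distinct hypotheses $\theta_0$, $\theta_{\sf TX}$ and $\tau^\star$. For $0<p<e^{-N}$, let $L_1(1|\tau^\star)=pe^N$, and let $L_1(1|\theta)=p$ for all other $\theta$. The only nonzero coordinate of $x_{1,i}$ is $x_{1,i}(\tau^\star)$. It equals $N$ with probability $p$, and otherwise equals $-p(e^N-1)+O(p^2)$. In particular, $d_1^{\max}=O(p)$.

On vectors supported at $\tau^\star$, the function $F$ reduces to $\varphi$, which satisfies $\varphi(0)=0$ and $\varphi'(0)=1/n$. Fix $J$, and separate the cases of no ones, exactly one, and at least two ones among the first $J$ signals. The last case has probability $O(p^2)$ and a bounded integrand. Thus
$$
\lim_{p\to0}\frac{\Gamma_1^{(J)}(s)}p=\kappa(1-s^J)-(1-s)\sum_{j<J}\varphi(Ns^j).
$$
By part 4 of Proposition 1, $(\Gamma_1(s)-\Gamma_1^{(J)}(s))/p=O(s^J)$, uniformly for small $p$. Letting $J\to\infty$ gives
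$$\lim_{p\to0}\frac{\Gamma_1(s)}p=\kappa-(1-s)\sum_{j\ge0}\varphi(Ns^j).$$
In view of (23), we can fix $p$ so that
$$
\Big|\frac{\Gamma_1(\lambda_q)}{pN}-\frac\kappa N+h(\lambda_q)\Big|<2\epsilon\quad\text{for all }q.\tag{24}
$$

*Step 3: The second agent.* For $0<\delta<1/2$, let $L_2(1|\theta_0)=L_2(1|\theta_{\sf TX})=\delta$, and let $L_2(1|\theta)=1-\delta$ for all other $\theta$. As $\delta\to0$, we have $d_2(\bar\theta_{\sf TX})\to\log n$. By parts 1 and 2 of Proposition 1, we can fix $\delta$ so that
$$
\Big|\frac{\Gamma_2(\lambda_q)}{\log n}-(1-\lambda_q)\Big|<\epsilon\quad\text{for all }q.\tag{25}
$$

*Step 4: The network and the third agent.* In $A_0$, let agents 1 and 2 give weight one to agent 3, and let agent 3 give weights $\alpha$ and $1-\alpha$ to agents 1 and 2. The Perron vector is $v=(\alpha/2,(1-\alpha)/2,1/2)^\top$. Choose $\alpha\in(0,1)$ so that
$$\frac{v_2}{v_1}=\frac{pN\eta}{2\log n}.$$
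Let $L_3(1|\tau)=1/2$ for all $\tau\in\mathcal T$, so that $\Gamma_3\equiv0$. Choose $L_3(1|\theta_{\sf TX})\in(1/2,1)$ so that
$$v_3d_3(\theta_{\sf TX})=v_1pN\Big(\frac\kappa N-b\eta^2\Big),$$
which is possible because the right side is positive. Agent 3 distinguishes $\theta_{\sf TX}$ from the truth, and agent 2 distinguishes every other false hypothesis, so the problem is globally identifiable.

Since $d_1(\theta_{\sf TX})=d_2(\theta_{\sf TX})=0$, the rate under $A_{\lambda_q}$ satisfies
$$
\frac{\Lambda}{v_1pN}=\frac\kappa N-b\eta^2-\frac{\Gamma_1(\lambda_q)}{pN}-\frac\eta2\cdot\frac{\Gamma_2(\lambda_q)}{\log n}.
$$
By (24) and (25), this differs from the bracket in (22) by less than $3\epsilon$. Hence $\Lambda<0$ for odd $q$ and $\Lambda>0$ for even $q$, and Theorem 1 completes the proof. ∎

## References

[1] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games Econ. Behav.*, vol. 76, no. 1, pp. 210–225, 2012.

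[2] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Trans. Autom. Control*, vol. 62, no. 11, pp. 5538–5553, 2017.

[3] A. Lalitha, T. Javidi, and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 64, no. 9, pp. 6161–6179, 2018.

[4] V. Matta, V. Bordignon, and A. H. Sayed, *Social Learning: Opinion Formation and Decision-Making over Graphs*. Now Publishers, 2025.

[5] V. Bordignon, V. Matta, and A. H. Sayed, "Social learning with partial information sharing," in *Proc. IEEE ICASSP*, 2020. arXiv:1910.13889.

[6] V. Bordignon, V. Matta, and A. H. Sayed, "Partial information sharing over social learning networks," *IEEE Trans. Inf. Theory*, vol. 69, no. 3, 2023. arXiv:2006.13659.

[7] M. Cirillo, V. Bordignon, V. Matta, and A. H. Sayed, "Memory-aware social learning under partial information sharing," *IEEE Trans. Signal Process.*, vol. 71, 2023. arXiv:2301.10688.

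[8] M. Kayaalp, V. Bordignon, and A. H. Sayed, "Social opinion formation and decision making under communication trends," *IEEE Trans. Signal Process.*, vol. 72, pp. 506–520, 2024.

[9] P. R. Rao and P. Vyavahare, "Distributed learning with partial information sharing," arXiv:2411.11411, 2024.

[10] V. Bordignon, V. Matta, and A. H. Sayed, "Adaptive social learning," *IEEE Trans. Inf. Theory*, vol. 67, no. 9, 2021.

[11] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge Univ. Press, 1989, pp. 148–188.

[12] K. Schmidt, *Cocycles on Ergodic Transformation Groups*. Macmillan India, 1977.

[13] G. Alsmeyer and C. Mukherjee, "On null-homology and stationary sequences," arXiv:1910.07378, 2019.

[14] G. Alsmeyer and F. Buckmann, "Fluctuation theory for Markov random walks," arXiv:1608.08377, 2016.

[15] Y. Guivarc'h and J. Hardy, "Théorèmes limites pour une classe de chaînes de Markov et applications aux difféomorphismes d'Anosov," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 24, pp. 73–98, 1988.

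[16] A. N. Livšic, "Cohomology of dynamical systems," *Math. USSR-Izv.*, vol. 6, pp. 1278–1301, 1972.
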